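# Reducing Diagonally Dominant Convex Programs with Network Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a differentiable convex function of N variables, subject to finite bounds and to order constraints along the arcs of an arbitrary network. The objective need not be separable or strictly convex. It is accessed only through subproblems in which some adjacent variables are merged and all order constraints are dropped.

We show that if the objective is diagonally dominant, then $O(N^3\log N)$ such subproblems, each followed by one gradient evaluation, yield an exact optimal solution. This class contains every differentiable $L^\natural$-convex function. The bound involves no condition number, accuracy or encoding length. A randomized version also needs only polynomially many arithmetic operations, in expectation, outside the subproblems. For m arbitrary linear inequalities and a diagonally dominant objective with bounded level sets, $O(N^4\log(N+m))$ equality-constrained subproblems suffice.

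## 1. Introduction

Let a directed network have nodes $1,\dots,N$, where $N\ge2$, and arc set E. Node i carries a decision variable $x_i$ and finite bounds $l_i\le u_i$. The convex program with network constraints is

$$\text{(P)}\qquad \text{Min}\quad f(x)$$

$$\text{(1)}\qquad \text{st}\quad x_i\le x_j\qquad\text{for }(i,j)\in E,$$

$$\text{(2)}\qquad l_i\le x_i\le u_i\qquad\text{for }i=1,\dots,N,$$

where f is convex and differentiable on $\mathbb R^N$. We assume that (P) is feasible. We write K for the cone defined by (1) and X for the box defined by (2).

Merging the two ends of some arcs produces a partition Π of the nodes into blocks. Let L(Π) be the space of vectors that are constant on every block. Dropping the remaining order constraints leaves

$$(\mathrm S_\Pi)\qquad \text{Min}\quad f(x)\qquad\text{st}\quad x\in X\cap L(\Pi).$$

This is a box-constrained program with one variable per block. To *solve* it means to obtain any one exact optimal solution y, together with $\nabla f(y)$. We use no other information about f, and arithmetic on real numbers is exact. How many subproblems are needed to solve (P)?

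Tang (1988) proposed that N subproblems suffice when the network is a rooted tree and f is strictly convex. His procedure repeatedly merges a particular violated arc and never undoes a merge. He named network constraints as the next problem, and he pointed out the difficulty caused by multiple optima.

For nonseparable f, that procedure can fail. Take the chain $x_1\le x_2\le x_3\le x_4$ with bounds ±10, put $w=x-(4,-4,5,3)$, and let

$$f(x)=w_1^2+w_2^2+w_3^2+w_4^2+(w_1-w_3)^2+(w_2-w_4)^2 .$$

The first subproblem has the solution (4, −4, 5, 3), and Tang's rule merges nodes 3 and 4. But the unique solution of (P) is (0, 0, 3, 5), where the gradient is (−12, 12, 0, 0). The gap is in his Proposition 1, which treats a coordinatewise interpolation of two points as a convex combination. The journal version, Tang (1990), is restricted to separable objectives.

We show that a polynomial reduction nevertheless exists for *diagonally dominant* objectives. For twice continuously differentiable f, this means that the Hessian H satisfies

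$$\text{(3)}\qquad H_{ii}\ge\sum_{j\ne i}|H_{ij}|\qquad\text{for every } i$$

at every point. Section 2 gives the general definition. The class contains the example above and all three planning models formulated by Tang. The interactions need not follow the network, and they may change in sign and size from point to point. There are two main results.

* On every network, with f diagonally dominant, (P) is solved exactly by $O(N^3\log N)$ subproblems. With randomization, the remaining work is polynomial in N in expectation (Theorem 1).
* Under m arbitrary linear inequalities, with f diagonally dominant and having bounded level sets, $O(N^4\log(N+m))$ equality-constrained subproblems suffice. For an integer constraint matrix, a randomized version has expected total work polynomial in the size of that matrix alone (Theorem 2).

The method keeps Tang's pass of at most N subproblems, but lets a vector c of weights choose the merges. A pass that fails produces a hyperplane separating c from an optimal solution. Such hyperplanes alone give no finite bound, because the solution is an arbitrary real vector. The main step is to show that all of them also separate c from one fixed *integer* vector whose entries have $O(N\log N)$ bits. A pass guided by that vector must succeed, and an integer vector can be found exactly.

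The reduction of a convex program to equality-constrained subproblems was studied by Geoffrion (1967). For our class, the best earlier bounds known to us that are independent of conditioning come from randomized pivoting (Kalai (1992), Gärtner (1995), Matoušek, Sharir and Welzl (1996)). On a tree they have the form $\exp(O(\sqrt N))$. Baligács, Disser and Mosis (2026) showed that no polynomial bound holds in the related abstract model of unique sink orientations. They also give an account of the recent strongly polynomial algorithm for linear programming, which does not address general nonlinear objectives.

Polynomial results are known in several special cases. Separable objectives with order constraints reduce to minimum cuts (see Hochbaum and Queyranne (2003)). Végh (2016) treated separable convex flows, given one oracle for equality-constrained problems and a second for an error measure. Cui, Li and Miao (2026) extended the theorem of Tardos (1986) to separable quadratics and asked which nonseparable classes admit such an extension. Tamir (1974) and Pang and Chandrasekaran (1985) treated nonseparable classes under sign constraints. Scaling algorithms for $L^\natural$-convex functions (Murota (2003)) depend on the range and accuracy of the variables.

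Several ingredients are borrowed. The ratio test in a pass is that of the minor cycles of Wolfe (1976), and the weight vector resembles the n-step vector of Pang and Chandrasekaran. Replacing a real vector by a small integer vector with the same signs is the idea of Frank and Tardos (1987); we apply it to the unknown solution instead of the data. The bounds for finding a hidden integer vector are due to Jiang (2022).

Section 2 describes the objectives and their applications. Section 3 treats problem (P), Section 4 treats general linear constraints, and Section 5 discusses the limits of the results.

## 2. Applications of problem (P)

Let $e_i$ be the i-th unit vector and **1** the vector of ones. We say that a vector d′ *conforms to* a vector d if, for all nodes i, j (possibly equal) and all $\sigma,\tau\in\{1,-1\}$,

$$\text{(4)}\qquad \sigma d_i\ge\tau d_j\quad\text{implies}\quad\sigma d'_i\ge\tau d'_j .$$

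In particular, $d_i\ge0$ implies $d'_i\ge0$, and $d_i\le0$ implies $d'_i\le0$. A differentiable convex function f is *diagonally dominant* if

$$\text{(5)}\qquad(\nabla f(p)-\nabla f(q))\cdot d'\ge0\qquad\text{whenever } d' \text{ conforms to } p-q .$$

This is a signed version of the complete accretivity of Bénilan and Crandall (1991).

Recall also that a convex function f on $\mathbb R^N$ is *$L^\natural$-convex* if, for all p, q and all α ≥ 0,

$$\text{(6)}\qquad f(p-w)+f(q+w)\le f(p)+f(q),\qquad\text{where } w=(p-q-\alpha\mathbf 1)^+ .$$

**Proposition 1** A differentiable convex function f is diagonally dominant in each of the following cases:

(a) f is a sum of differentiable convex functions of the quantities $x_i$, $x_i-x_j$ and $x_i+x_j$;

(b) f is twice continuously differentiable and satisfies (3) everywhere;

(c) f is $L^\natural$-convex.

Conversely, (5) implies (3) when f is twice continuously differentiable.

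**Proof:** Let d′ conform to $d=p-q$. By (4), $d'_i\pm d'_j$ is nonnegative when $d_i\pm d_j$ is nonnegative, and nonpositive when $d_i\pm d_j$ is nonpositive.

(Case a) The derivative of a convex function of one variable is nondecreasing. Each term therefore contributes a nonnegative amount to (5).

(Case b) We have $\nabla f(p)-\nabla f(q)=\bar Hd$, where the average $\bar H$ of the Hessian over the segment satisfies (3). Such a symmetric matrix is a nonnegative combination of the matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$. Each of these contributes a nonnegative amount to $d'\cdot\bar Hd$.

(Case c) Suppose first that f is smooth. Convexity and (6) give $(\nabla f(p)-\nabla f(q))\cdot w\ge0$. Scaling $p-q$ and α to zero together gives $(d-\beta\mathbf 1)^+\cdot Hd\ge0$ for all d and all β ≥ 0. Taking $d=e_i-Te_j$, β = 0 and $T\to\infty$ yields $H_{ij}\le0$ for $j\ne i$. Taking $d=\mathbf 1+\varepsilon e_i$, β = 1 and $\varepsilon\downarrow0$ yields $\sum_jH_{ij}\ge0$. Thus (3) holds, and Case b applies.

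For general f, convolve with smooth probability densities whose supports shrink to the origin. This preserves convexity and (6). The gradients converge, since a differentiable convex function has a continuous gradient. So (5) passes to the limit.

For the converse, take $d_i=1+\varepsilon$ and $d_j=-\operatorname{sign}H_{ij}$ for $j\ne i$. Then $e_i$ conforms to every positive multiple of d, so (5) gives $(Hd)_i\ge0$. Let $\varepsilon\downarrow0$. ∎

### 2.1 Lot sizes, capacity and quality

Tang's three models minimize a function of the form $\sum_i\{p_i(x_i-x_{i-1})+h_i(x_i)\}$ along a chain. With differentiable convex costs they fall under Proposition 1(a).

The same is true if the chain becomes a scenario tree, or if several production stages are planned together. In the latter case $x_{kt}$ is the cumulative output of stage k by period t. The constraints $x_{k,t-1}\le x_{kt}$ and $x_{k+1,t}\le x_{kt}$ form a grid. Production and holding costs are convex functions of differences of these variables.

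### 2.2 Assembly under uncertainty

Suppose that a product needs one unit of each of several components. The supply of component i is $x_i+\xi_i$ and demand is D, where ξ and D are random. The shortage cost is $h(M(x))$, where $M(x)=\max_i(D-\xi_i-x_i)$ and h is convex and nondecreasing. In the notation of (6),

$$M(p-w)=\max\{M(p),M(q)-\alpha\},\qquad M(q+w)\le\min\{M(p)+\alpha,M(q)\}.$$

The two right sides lie between M(p) and M(q), and their sum is M(p) + M(q). So the shortage cost satisfies (6). Its expectation, when finite and differentiable, falls under Proposition 1(c). This cost couples all the components at once.

## 3. Convex program with network constraints (P)

We begin with the optimality conditions of a subproblem. Call ν a *normal vector* at $y\in X$ if $\nu_i>0$ only when $y_i=u_i$, and $\nu_i<0$ only when $y_i=l_i$. Then $\nu\cdot(x-y)\le0$ for all $x\in X$.

Let y solve $(\mathrm S_\Pi)$. If the partial derivatives at y have a positive sum on a block, then some node of that block is at its lower bound. If the sum is negative, some node is at its upper bound. Subtracting the sum at such a node, in every block, gives a *residual*

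$$s=\nabla f(y)+\nu ,$$

where ν is normal at y and s is orthogonal to L(Π). Since $s\cdot y=0$, convexity gives

$$\text{(7)}\qquad s\cdot x=s\cdot(x-y)\le f(x)-f(y)\qquad\text{for all }x\in X.$$

The subproblem is infeasible exactly when some block contains nodes p and q with $l_p>u_q$. In that case we put $s=e_q-e_p$. This vector is also orthogonal to L(Π), and

$$\text{(8)}\qquad s\cdot x<0\qquad\text{for all }x\in X.$$

Table I describes one pass. Ties may be broken in any way.

---

**Pass with weights $c\in K$**

Step 1: Let Π consist of single nodes, and set v = c.

Step 2: [Subproblem] If $(\mathrm S_\Pi)$ is infeasible, return the vector s of (8). Otherwise find a solution y and a residual s. If $y\in K$, return y and s.

Step 3: [Merge] Among the arcs (i, j) with $y_i>y_j$, choose one that minimizes $\theta=(v_j-v_i)/(y_i-y_j)$. Replace v by $v+\theta y$, merge the blocks of i and j, and go to Step 2.

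*Table I*

---

A pass *succeeds* if it returns an optimal solution of (P), and *fails* otherwise.

Success is easy to test. Every feasible direction at a feasible y is a nonnegative combination of feasible directions of the form $\pm\mathbf 1_U$, where $\mathbf 1_U$ is the indicator of one of its level sets U. So y is optimal exactly when none of these is a descent direction. This can be checked by two minimum-weight closure problems, that is, by two minimum cuts.

**Proposition 2** A pass solves at most N subproblems, and the vector s that it returns satisfies $s\cdot c\ge0$.

**Proof:** A violated arc joins two different blocks, so there are at most N − 1 merges.

We claim that $v\in K\cap L(\Pi)$ throughout. This holds initially. If it holds before Step 3, then θ ≥ 0, and the choice of θ keeps $v+\theta y$ in K. The new vector is constant on the old blocks and has equal entries at i and j. The claim follows.

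At termination, $v=c+\sum_k\theta_ky^k$, where $\theta_k\ge0$ and the $y^k$ solve earlier subproblems. If the last subproblem has a solution y, then $f(y^k)\le f(y)$, because the earlier subproblems have larger feasible sets. So $s\cdot y^k\le0$ by (7). If the last subproblem is infeasible, the same inequality follows from (8). In both cases $s\cdot v=0$, and therefore

$$s\cdot c=-\sum_k\theta_k\,s\cdot y^k\ge0.\qquad ∎$$

To construct good weights, we use a standard fact that underlies the work of Frank and Tardos.

**Proposition 3** Let $\mathcal H$ be a set of vectors in $\mathbb Z^k$ that contains the unit vectors, with $\|a\|_1\le\Lambda$ for all $a\in\mathcal H$. For every $z\in\mathbb R^k$ there is a vector $c^*\in\mathbb Z^k$ such that $\|c^*\|_\infty\le(\Lambda+1)^k$ and

$$\text{(9)}\qquad\operatorname{sign}(a\cdot c^*)=\operatorname{sign}(a\cdot z)\qquad\text{for all }a\in\mathcal H .$$

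**Proof:** For each $a\in\mathcal H$, require $a\cdot c\ge1$, $a\cdot c=0$ or $a\cdot c\le-1$, according to the sign of $a\cdot z$. A large multiple of z satisfies this system. The solution set contains no line, because $\mathcal H$ contains the unit vectors. It therefore has a vertex.

Multiply this vertex by the absolute value of the determinant of k independent equations that define it. By Cramer's rule, each resulting entry is, up to sign, the determinant of an integer matrix whose rows have 1-norm at most Λ + 1. ∎

Fix an optimal solution z of (P). Apply Proposition 3 with $\mathcal H$ equal to the set of all integer vectors of 1-norm at most 4N. This gives an integer vector $c^*$ with

$$\|c^*\|_\infty\le R:=(4N+1)^N .$$

Since $z\in K$, (9) shows that $c^*\in K$. The next proposition is the main step, and it is the only place in this section where diagonal dominance is used.

**Proposition 4** Let f be diagonally dominant. Every pass that fails, whatever its weights, returns a vector s with $s\cdot c^*<0$.

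**Proof:** If the last subproblem is infeasible, then $s=e_q-e_p\in\mathcal H$, and the assertion follows from (8) and (9).

Otherwise the pass ends with a partition Π and a solution y of $(\mathrm S_\Pi)$ that is feasible but not optimal for (P). Let $s=\nabla f(y)+\nu$ be its residual. By (7),

$$\text{(10)}\qquad s\cdot z\le f(z)-f(y)<0 .$$

Put $d=z-y$, and define the cone

$$C=\{d'+w:\ d'\text{ conforms to }d,\ w\in L(\Pi)\}.$$

It contains $z=d+y$. We establish two properties of C.

*(a) Every $c\in C$ satisfies $s\cdot c\le0$.*

The optimality conditions of (P) give a normal vector $\nu^*$ at z and multipliers $\lambda_{ij}\ge0$ such that

$$s^*:=\nabla f(z)+\nu^*=\sum_{(i,j)\in E:\ z_i=z_j}\lambda_{ij}(e_j-e_i).$$

Let d′ conform to d. On an arc in this sum we have $z_i=z_j$ and $y_i\le y_j$. Thus $d_i\ge d_j$, and so $d'_i\ge d'_j$. Consequently $s^*\cdot d'\le0$.

If $d_i>0$, then $z_i>l_i$ and $y_i<u_i$. In that case $\nu^*_i\ge0\ge\nu_i$ and $d'_i\ge0$. If $d_i<0$, these last inequalities are reversed. If $d_i=0$, then $d'_i=0$. It follows that $(\nu^*-\nu)\cdot d'\ge0$. Adding (5) gives $(s^*-s)\cdot d'\ge0$, and hence

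$$s\cdot d'\le s^*\cdot d'\le0 .$$

Since s is orthogonal to L(Π), property (a) follows.

*(b) C is the solution set of inequalities $a\cdot c\ge0$ with $a\in\mathcal H$.*

Let B(i) be the block containing i. A vector c lies in C exactly when there are block values $w_B$ for which the numbers $\pi(B,\sigma)=\sigma w_B$ satisfy

$$\text{(11)}\qquad\pi(B(i),\sigma)-\pi(B(j),\tau)\le\sigma c_i-\tau c_j\qquad\text{whenever }\sigma d_i\ge\tau d_j .$$

We may treat the numbers π(B, σ) as independent unknowns. Indeed, $\sigma d_i\ge\tau d_j$ is equivalent to $-\tau d_j\ge-\sigma d_i$. So together with each inequality displayed in (11), the system contains

$$\pi(B(j),-\tau)-\pi(B(i),-\sigma)\le\sigma c_i-\tau c_j .$$

Averaging the two shows that any solution π yields valid block values $w_B=\tfrac12\{\pi(B,1)-\pi(B,-1)\}$.

Now (11) is a system of difference constraints in at most 2N unknowns. It is solvable exactly when the right sides have a nonnegative sum around every simple cycle of its constraint graph, loops included. Such a sum has at most 2N terms $\sigma c_i-\tau c_j$. It therefore equals $a\cdot c$ for some $a\in\mathcal H$, which proves (b).

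To finish, consider any inequality $a\cdot c\ge0$ from (b). If $a\cdot z=0$, then $a\cdot c^*=0$ by (9). Otherwise $a\cdot z>0$, and then $a\cdot c^*>0$. There are finitely many inequalities, so $c^*-\varepsilon z\in C$ for some ε > 0. By (a) and (10),

$$s\cdot c^*\le\varepsilon\,s\cdot z<0.\qquad ∎$$

Propositions 2 and 4 imply that a pass with weights $c^*$ cannot fail. They also imply that every failed pass separates its own weights from $c^*$. This leads to the procedure in Table II, where a center of gravity is taken within the affine hull of the set.

---

**Reduction Procedure**

Step 1: Let $\mathcal C$ be the set of integer vectors in $K\cap[-R,R]^N$.

Step 2: [Trial] Let c be the center of gravity of the convex hull of $\mathcal C$. Run a pass with weights c. If it succeeds, STOP.

Step 3: [Elimination] With s the vector returned, delete from $\mathcal C$ every c′ such that $s\cdot c'\ge0$. Go to Step 2.

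*Table II*

---

Table II is economical in subproblems, but it does not handle $\mathcal C$ efficiently. For that purpose we use the following case of Jiang (2022, Corollary 1.3), obtained by taking a convex function whose only minimizer is $c^*$.

> (J) Let $c^*$ be an unknown integer vector in $[-R,R]^k$. Suppose that an oracle recognizes $c^*$ and answers every other query c with a vector g such that $g\cdot c^*<g\cdot c$. Then a randomized algorithm finds $c^*$ with high probability, using $O(k^2+k\log R)$ queries and a number of arithmetic operations polynomial in k and log R.

**Theorem 1** Let (P) be feasible, with finite bounds, and let f be convex, differentiable and diagonally dominant.

(a) The reduction procedure finds an optimal solution of (P) after solving $O(N^3\log N)$ subproblems.

(b) A randomized version always returns an optimal solution. In expectation, it solves $O(N^3\log N)$ subproblems and performs a number of further arithmetic operations that is polynomial in N.

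Both statements hold whichever optimal solutions of the subproblems are returned.

**Proof:** (a) Let G be a polytope of dimension k with integer vertices. Measure its volume so that the lattice of integer points in its affine hull has a fundamental cell of volume one. Let V(G) be k! times this volume, with V = 1 for a point.

Forming a pyramid over G with an integer apex outside its affine hull multiplies V by a positive integer, namely the lattice height of the apex. Now let $G'\subseteq G$ be two such polytopes. Repeatedly taking pyramids over G′, with apexes among the vertices of G, gives a polytope inside G of the same dimension as G. Thus

$$1\le V(G')\le V(G),$$

even when the dimensions differ.

Let G be the convex hull of $\mathcal C$. Initially $V(G)\le N!\,(2R)^N$. By Proposition 4, $c^*$ is never deleted. After a failed pass we have $s\cdot c^*<0\le s\cdot c$. So s is not constant on G, and the new hull lies on one side of a hyperplane through the center of gravity of G. By Grünbaum (1960), that side contains less than two thirds of the volume of G.

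Each failed pass therefore either lowers the dimension without increasing V, or multiplies V by at most 2/3. The number of failed passes is at most

$$N+\log_{3/2}\big(N!\,(2R)^N\big)=O(N^2\log N).$$

Each pass solves at most N subproblems.

(b) Run the algorithm of (J) with k = N. If a query c has $c_i>c_j$ on some arc (i, j), answer with $e_i-e_j$. This answer is valid because $c^*\in K$. Otherwise run a pass with weights c. Stop if it succeeds, and answer with s if it fails. This answer is valid by Propositions 2 and 4.

If the algorithm outputs a vector in K, run one more pass with that vector. This pass succeeds if the vector is $c^*$. If no pass has succeeded within the budget of (J), start again. The expected number of runs is bounded by a constant, and each run makes $O(N^2+N\log R)=O(N^2\log N)$ passes. The residuals, ratio tests and tests of success take polynomially many operations. ∎

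## 4. Convex program with general linear constraints

The network structure was used to keep $c^*$ small. If we count only subproblems, it can be dispensed with. Consider

$$\text{(Q)}\qquad\text{Min}\quad f(x)\qquad\text{st}\quad r_k(x):=a_k\cdot x-b_k\ge0\qquad\text{for }k=1,\dots,m,$$

where any bounds are included among the m constraints. For a set Z of constraints, the subproblem is now to minimize f subject to $r_k(x)=0$ for $k\in Z$. We assume that f has bounded level sets, so every feasible subproblem has a solution.

**Theorem 2** Let (Q) be feasible, and let f be convex, differentiable and diagonally dominant, with bounded level sets.

(a) For arbitrary real $a_k$ and $b_k$, a deterministic procedure solves (Q) with $O(N^4\log(N+m))$ subproblems. No polynomial bound is claimed for the work between subproblems.

(b) Suppose that the $a_k$ are integer vectors with entries of absolute value at most M, where $M\ge2$. Then a randomized procedure solves (Q) with expected numbers of subproblems and arithmetic operations that are polynomial in N, m and log M, independently of f and b.

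**Proof:** We adapt the three parts of Section 3.

*The pass.* The weights are now a vector $c\ge0$ in $\mathbb R^m$. Start with v = c and Z empty, and repeat the following steps.

1. Solve the subproblem for Z, obtaining y. If y is feasible for (Q), return y and the vector λ, supported on Z, for which $\nabla f(y)=\sum_k\lambda_ka_k$.
2. Otherwise choose, among the violated constraints, an index h that minimizes $\theta=v_h/(-r_h(y))$. Replace v by $v+\theta r(y)$.
3. If $a_h=\sum_{k\in Z}\gamma_ka_k$ for some γ supported on Z, return $\lambda=e_h-\gamma$. Otherwise add h to Z.

The rows indexed by Z stay independent, so a pass solves at most N + 1 subproblems. Throughout, v is nonnegative and vanishes on Z. After step 2 it also vanishes at h.

If the pass ends in step 1, then $\lambda\cdot r(x)=\nabla f(y)\cdot(x-y)\le f(x)-f(y)$ for all x. If it ends in step 3, then $\lambda\cdot r(x)=r_h(y)<0$ for all x. In both cases $\lambda\cdot v=0$, and $\lambda\cdot r(y')\le0$ for every solution y′ found during the pass. As in Proposition 2, it follows that $\lambda\cdot c\ge0$. Moreover, if z is a fixed optimal solution of (Q), every failed pass has $\lambda\cdot r(z)<0$.

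*The target.* Consider the following $n_0=4N^2+3m$ inequalities in $(d',c)\in\mathbb R^N\times\mathbb R^m$:

$$\text{(12)}\qquad\sigma d'_i-\tau d'_j\ge0,\qquad\pm(c_k-a_k\cdot d')\ge0,\qquad-a_k\cdot d'\ge0 .$$

The nonnegative combinations of these rows in which d′ cancels form a pointed polyhedral cone. Each extreme ray uses at most N + 1 rows and is determined by those rows. It yields a linear function of c. Let $\mathcal H$ consist of these functions and the m coordinate functions. Then $\mathcal H$ depends only on the $a_k$, and

$$|\mathcal H|\le(n_0+1)^{N+1}+m .$$

Let $c^*$ be any vector on which each function in $\mathcal H$ has the same sign as on r(z). In particular $c^*\ge0$. We claim that every failed pass has $\lambda\cdot c^*<0$.

If the pass ends in step 3, then λ is a minimal linear dependence among the $a_k$. A positive multiple of λ belongs to $\mathcal H$, by the middle rows of (12). The claim follows from $\lambda\cdot r(z)<0$.

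If the pass ends in step 1, put $d=z-y$. Let C be the set of vectors c for which some d′ conforming to d satisfies

$$a_k\cdot d'=c_k\quad\text{for }k\in Z,\qquad a_k\cdot d'\le0\quad\text{whenever }r_k(z)=0 .$$

Taking d′ = d shows that $r(z)\in C$. For $c\in C$, inequality (5) and the optimality conditions at z give

$$\lambda\cdot c=\nabla f(y)\cdot d'\le\nabla f(z)\cdot d'\le0 .$$

The cone C is the projection of a subsystem of (12). By Farkas' lemma, it is defined by the nonnegativity of certain functions in $\mathcal H$. As in Proposition 4, $c^*-\varepsilon r(z)\in C$ for some ε > 0. Therefore $\lambda\cdot c^*\le\varepsilon\,\lambda\cdot r(z)<0$, as claimed.

*The search.* For (a), let W be the span of the vectors r(x), which has dimension at most N + 1. On a space of dimension k, any n linear functions have at most $(2n+1)^k$ sign patterns. This follows by induction, since a new function splits a pattern into at most three, and only if the pattern also occurs on its kernel.

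Choose one candidate in W for each sign pattern of $\mathcal H$ that occurs at a nonnegative vector of W. One of the candidates is a valid $c^*$, and the logarithm of their number is $O(N^2\log(N+m))$.

By the centerpoint theorem (Rado (1946)), the convex hull of the candidates contains a point c with the following property: every closed halfspace containing c contains at least a fraction 1/(N + 2) of the candidates. Run a pass with these weights. If it fails, delete all candidates c′ with $\lambda\cdot c'\ge0$, and repeat. Each failure removes at least the stated fraction and keeps $c^*$. So a pass succeeds within $O(N^3\log(N+m))$ trials.

For (b), Cramer's rule lets us scale the functions in $\mathcal H$ to integer vectors of 1-norm at most $(N+1)(NM)^N$. Proposition 3 then supplies a valid $c^*\in\mathbb Z^m$ whose entries have $O(mN\log(NM))$ bits. Use (J) with k = m, as in Theorem 1(b), and answer a query with $c_h<0$ by $-e_h$.

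To test success, we check whether $\nabla f(y)$ is a nonnegative combination of the rows that are tight at y. This is a linear feasibility problem with an integer matrix. It takes a number of operations polynomial in N, m and log M, whatever its right side (Tardos (1986); for real right sides, Dadush, Natura and Végh (2020)). ∎

## 5. Concluding Remarks

For diagonally dominant objectives, Theorem 1 settles both difficulties raised at the end of Tang's paper. The tree may be replaced by any network. Strict convexity may be dropped without examining the set of optimal solutions of any subproblem. We do not recover his count of N subproblems. A single pass achieves it once suitable weights are known, and the extra factor $O(N^2\log N)$ is the cost of searching for them.

We make no claim for arbitrary convex objectives. In fact, relaxing (3) by any constant factor already leads to the general smooth problem. Let g be convex and twice continuously differentiable. Add a copy x′ of x with the same bounds and no arcs, and put

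$$f(x,x')=g(x)+\kappa\|x-x'\|^2 .$$

For any ε > 0 and sufficiently large κ, the Hessian of f satisfies $(1+\varepsilon)H_{ii}\ge\sum_{j\ne i}|H_{ij}|$ on the box. Yet the subproblems for f have exactly the solutions (y, y), where y solves the corresponding subproblem for g.

Two questions remain. One is the true number of subproblems required by diagonally dominant objectives. The other is whether a polynomial bound holds for all submodular convex objectives, which satisfy (6) for α = 0 but need not be diagonally dominant.
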